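\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\VaR}{\mathsf{V@R}}
\newcommand{\avr}{\mathsf{AV@R}}
\newcommand{\lo}{\underline{\tau}}
\newcommand{\up}{\overline{\tau}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{\bf The order of nesting in risk-averse Stochastic Optimal Control and Markov Decision Processes}
\author{Claude}
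\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how a nested risk functional depends on the order in which independent sources of uncertainty are nested. Only monotonicity and translation equivariance are assumed. To every risk functional we attach a lower and an upper index, by comparison with the entropic risk measures. We prove that one order of nesting lies below the other for all costs if and only if the indices of the two functionals are separated. When they are not, we compute exactly the largest gap that can accumulate over any number of stages. It depends on the functionals only through their indices. For the Value-at-Risk and the Average Value-at-Risk it is the whole range of the cost. The results also apply to Bellman operators, and give a necessary and sufficient index rule for sequencing controlled subsystems.
\end{abstract}

\section{Introduction}

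This paper studies the order of composition in nested risk functionals. Nested compositions of convex risk measures were developed by Ruszczy\'nski and Shapiro \cite{RS}, and adapted to Markov Decision Processes (MDPs) in \cite{Rus}. Shapiro and Li \cite{SL} construct such compositions without convexity, which admits the Value-at-Risk and its robust counterparts. Their dynamic equations for Stochastic Optimal Control (SOC) and MDPs rest on two axioms, monotonicity and translation equivariance. For an axiomatic description of nested law invariant functionals see \cite{BPS}.

In the rectangular setting of \cite[Section 2.2]{SL} the probability measure is a product, and each factor carries its own functional. A product measure does not single out an order of its factors, but the nested functional requires one. The same choice arises for randomized policies in \cite[Section 3.2]{SL}, where the expectation over the random control is placed outside the risk functional of the noise. This suggests the following question. Let $\R$ act on $\omega_1$ and $\Sc$ act on $\omega_2$. When does the inequality
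\begin{equation}\label{main}
\R\circ\Sc\,(Z)\le \Sc\circ\R\,(Z)
\end{equation}
hold for every cost $Z(\omega_1,\omega_2)$, and by how much can it fail when the stages are repeated? The outer functional corresponds to the earlier stage, so \eqref{main} says that it never hurts to resolve $\omega_1$ first.

Three instances of \eqref{main} are classical. They are the max-min inequality, Jensen's inequality, and the Minkowski--Ingham--Jessen inequality for power means \cite{HLP}; after taking logarithms, power means become entropic risk measures. Converse results are known for special classes. The closest is due to Schep \cite{Schep}. He showed that two Banach function norms with the Fatou property satisfy Minkowski's integral inequality up to some constant if and only if one is $p$-convex and the other $p$-concave, again up to constants. That theorem assumes the triangle inequality. Because of the constants it does not decide when the exact inequality holds, and it gives no information on finite spaces. For quasi-arithmetic means, the inequality is characterized in \cite{GLMT} and the equality in \cite{LMT}. Equality for Choquet integrals is studied in \cite{Ghi}. A related question, when a nested functional is itself law invariant, is answered in \cite{KS}; see also \cite{Sha}. To our knowledge, neither part of the question above has been answered for general risk functionals.

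Our results are the following.
\begin{itemize}
\item We define indices $\lo(\R),\up(\R)\in[-\infty,+\infty]$ and prove that \eqref{main} holds for all costs if and only if $\up(\Sc)\le\lo(\R)$ (Theorem \ref{th-main}). No convexity, smoothness, strict monotonicity or law invariance is assumed.
\item We find the exact supremum of the gap over all horizons, for every pair of functionals and every size of the coupling between stages (Theorem \ref{th-gap}).
\item For SOC with positively homogeneous functionals we obtain a dichotomy. Reversing the order within the stages either never lowers the optimal value, or can lower it by almost the whole range of the cost (Theorem \ref{th-soc}).
\item We characterize when one order of running several risk averse MDPs is optimal for every joint terminal cost (Theorem \ref{th-mdp}).
\end{itemize}

Our notation is as follows. We write $a\vee b:=\max\{a,b\}$, $a\wedge b:=\min\{a,b\}$ and $[a]_+:=a\vee0$. For a measurable space $\Omega$, we denote by $\mathbb{B}(\Omega)$ the space of bounded measurable functions with the sup-norm. A function is \emph{simple} if it is measurable and takes finitely many values. A \emph{charge} is a finitely additive probability measure; on a finite space it is a probability vector. A \emph{step function} on $\Omega_1\times\cdots\times\Omega_T$ is a function constant on the cells of a product of finite measurable partitions. Costs are taken from the sup-norm closure $\Z$ of the step functions. It contains all functions if the spaces are finite, and all continuous functions if they are compact metric spaces. For $d>0$ we denote by $\Z_d$ the set of costs
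\begin{equation}\label{Zd}
Z=\sum_{t=1}^T X_t(\omega_t)+W,\qquad X_t\in\mathbb{B}(\Omega_t),\quad W\in\Z,\quad 0\le W\le d .
\end{equation}
Thus $d$ bounds the part of the cost that couples the stages.

\section{Risk functionals}

By a \emph{risk functional} we mean a mapping $\R:\mathbb{B}(\Omega)\to\mathbb{R}$ with $\R(0)=0$ that satisfies the first two of the following axioms. The labels are those of \cite{SL}.
\begin{itemize}
\item[(A1)] (monotonicity) $\R(X)\ge\R(X')$ whenever $X\ge X'$ everywhere.
\item[(A3)] (translation equivariance) $\R(X+a)=\R(X)+a$ for $a\in\mathbb{R}$.
\item[(A4)] (positive homogeneity) $\R(aX)=a\R(X)$ for $a\ge0$.
\end{itemize}
Axiom (A4) is assumed only where stated.

A risk functional is nonexpansive in the sup-norm. Applied to one coordinate of a step function, it gives a step function of the other coordinates. Hence all nested compositions are well defined and nonexpansive on $\Z$. In particular, it suffices to prove a non-strict inequality between them for step functions. In doing so we may replace each space by its finite set of cells.

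For $X\in\mathbb{B}(\Omega)$ define the shifted risk functional $\R_{[X]}(\cdot):=\R(X+\cdot)-\R(X)$. If $X$ depends only on $\omega_1$ and $Y$ only on $\omega_2$, then by (A3)
\begin{equation}\label{shift}
\R\circ\Sc\,(X+Y+W)=\R(X)+\Sc(Y)+\R_{[X]}\circ\Sc_{[Y]}(W).
\end{equation}
The same formula holds in the opposite order, and for any number of stages.

\subsection{Entropic indices}

For $\tau\in\mathbb{R}$ consider the increasing function $\phi_\tau$ and its inverse $\psi_\tau$,
\[
\phi_\tau(z):=\tau^{-1}(e^{\tau z}-1),\qquad \psi_\tau(u):=\tau^{-1}\log(1+\tau u),
\]
both understood as the identity for $\tau=0$. The entropic risk measure of a charge $Q$, and its two-point version, are
\[
\Ent^Q_\tau(X):=\psi_\tau\Big(\int\phi_\tau(X)\,dQ\Big),\qquad
m^p_\tau(a,b):=\psi_\tau\big((1-p)\phi_\tau(a)+p\,\phi_\tau(b)\big),\quad p\in[0,1].
\]
Both are monotone and translation equivariant. For $p\in(0,1)$ put $m^p_{+\infty}(a,b):=a\vee b$ and $m^p_{-\infty}(a,b):=a\wedge b$. For such $p$, the mean $m^p_\tau(a,b)$ is nondecreasing in $\tau\in[-\infty,+\infty]$, strictly if $a\ne b$. It is also continuous in $\tau$, uniformly for bounded $a,b$. For finite $\tau$, $m:=m^p_\tau(a,b)$ and $p+s\in[0,1]$, translation by $m$ gives
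\begin{equation}\label{move}
m^{p+s}_\tau(a,b)=m+\psi_\tau\big(s\,[\phi_\tau(b-m)-\phi_\tau(a-m)]\big).
\end{equation}
We apply $m^p_\tau$ to functions pointwise.

\begin{definition}
Let $\tau\in[-\infty,+\infty]$. A risk functional $\R$ is \emph{$\tau$-convex} if
\[
\R\big(m^p_\tau(X,X')\big)\le m^p_\tau\big(\R(X),\R(X')\big)\quad\text{for all } X,X'\in\mathbb{B}(\Omega),\ p\in(0,1).
\]
It is \emph{$\tau$-concave} if the opposite inequality always holds. Its \emph{lower} and \emph{upper indices} are
\[
\lo(\R):=\sup\{\tau:\R\text{ is $\tau$-convex}\},\qquad
\up(\R):=\inf\{\tau:\R\text{ is $\tau$-concave}\}.
\]
\end{definition}

For $\tau=0$ these are ordinary convexity and concavity. By (A1), $(+\infty)$-convexity means that $\R(X\vee X')=\R(X)\vee\R(X')$, and $(-\infty)$-concavity means the same for minima. For $\tau\in(0,\infty)$ they are the Banach lattice notions of $\tau$-convexity and $\tau$-concavity, with constant one, for the functional $f\mapsto\exp\R(\log f)$.

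Shifts, suprema and nested compositions preserve $\tau$-convexity, because $m^p_\tau$ is monotone and translation equivariant. In particular this covers robust counterparts $\sup_{P\in\mathfrak{M}}\R^P$. Also, $\R$ is $\tau$-concave if and only if $X\mapsto-\R(-X)$ is $(-\tau)$-convex. Thus each statement about $\tau$-convexity has a \emph{mirror} statement about $\tau$-concavity.

\begin{lemma}\label{lem-index}
A risk functional $\R$ is $\tau$-convex if and only if
\begin{equation}\label{accept}
\R\big(m^p_\tau(X,X')\big)\le0\quad\text{whenever }\ \R(X)=\R(X')=0,\ p\in(0,1).
\end{equation}
Consequently $\R$ is $\tau$-convex exactly for $\tau\le\lo(\R)$, and $\tau$-concave exactly for $\tau\ge\up(\R)$.
\end{lemma}

\begin{proof}
Necessity of \eqref{accept} is clear. For sufficiency let $a:=\R(X)$ and $b:=\R(X')$ be arbitrary. For finite $\tau$,
\[
m^p_\tau(X,X')=m^p_\tau(a,b)+m^q_\tau(X-a,X'-b),\qquad q:=\frac{pe^{\tau b}}{(1-p)e^{\tau a}+pe^{\tau b}} .
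\]
For $\tau=+\infty$ this holds with ``$\le$'' and any $q\in(0,1)$. Applying $\R$ gives $\tau$-convexity. For $\tau=-\infty$ both properties always hold, by (A1). The last assertion follows because the left side of \eqref{accept} is continuous and nondecreasing in $\tau$.
\end{proof}

The next lemma is the usual dual representation, written in the coordinates $\phi_\tau$. It says that the $\tau$-convex functionals are the penalized robust counterparts of $\Ent_\tau$.

\begin{lemma}\label{lem-dual}
Let $\sigma,\tau$ be finite.

{\rm (i)} $\R$ is $\tau$-convex if and only if for every $X$ there are a charge $Q$ and $a\in\mathbb{R}$ such that $\R\ge\Ent^Q_\tau-a$, with equality at $X$.

{\rm (ii)} If $\R$ is $\sigma$-convex and $\tau$-concave, then $\Ent^Q_\sigma\le\R\le\Ent^Q_\tau$ for some charge $Q$.
\end{lemma}

\begin{proof}
(i) The functionals $\Ent^Q_\tau-a$ satisfy the defining inequality with equality, which gives sufficiency. For necessity we may assume that $\R(X)=0$. The set
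\[
C:=\{U\in\mathbb{B}(\Omega):U\le\phi_\tau(X')\text{ for some }X'\text{ with }\R(X')<0\}
\]
is nonempty, open by (A3), and convex by $\tau$-convexity. By (A1) it does not contain $\phi_\tau(X)$. Hence some continuous linear functional $L$ satisfies $L(U)<L(\phi_\tau(X))$ on $C$. Since $C$ contains all minorants of its elements, $L$ is positive. After normalization it is the integral with respect to a charge $Q$. Put $a:=\Ent^Q_\tau(X)$. Then $\R(X')<0$ implies $\Ent^Q_\tau(X')<a$, and (A3) gives $\Ent^Q_\tau-a\le\R$.

(ii) Part (i) and its mirror, at $X=0$, give $\Ent^Q_\sigma\le\R\le\Ent^{Q'}_\tau$. Apply this to $sH$, divide by $s$ and let $s\downarrow0$. We get $\int H\,dQ\le\int H\,dQ'$ for all $H\in\mathbb{B}(\Omega)$, so $Q=Q'$.
\end{proof}

Call $\R$ \emph{degenerate} if it is the integral with respect to a $\{0,1\}$-valued charge. On a finite space this means evaluation at one point. If $\lo(\R)>\up(\R)$, then Lemma \ref{lem-dual}(ii) applies with some $\sigma>\tau$. Applied to indicator functions it shows that $Q$ is $\{0,1\}$-valued, and then both bounds equal the integral. Therefore
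\begin{equation}\label{interval}
\lo(\R)\le\up(\R)\quad\text{for every nondegenerate }\R .
\end{equation}
We call $[\lo(\R),\up(\R)]$ the \emph{index interval}. For a nondegenerate $\Ent^Q_\tau$ it is the single point $\tau$.

\begin{lemma}\label{lem-three}
Suppose that $\R$ satisfies {\rm (A4)}, or that $\Omega$ is finite and $\R$ is piecewise affine with finitely many pieces. Then both indices belong to $\{-\infty,0,+\infty\}$.
\end{lemma}

\begin{proof}
It suffices to treat $\lo$. For $\lambda>0$ we have $m^p_{\lambda\tau}(X,X')=\lambda^{-1}m^p_\tau(\lambda X,\lambda X')$. Under (A4), $\tau$-convexity therefore implies $\lambda\tau$-convexity, which proves the first case.

In the second case let $\R$ be $\tau$-convex with $\tau$ finite. Since $m^{1/2}_\tau(a,b)=(a+b)/2+O((a-b)^2)$, we get
\[
2\R(X)\le\R(X-sH)+\R(X+sH)+O(s^2).
\]
So $\R$ has no concave kink on any line, and is convex. Suppose moreover that $\tau>0$. Let $X$ be interior to a piece, on which the gradient is a probability vector $Q$. If $\int H\,dQ=0$, then $\R(X\pm sH)=\R(X)$ for small $s$. By $\tau$-convexity $\int\log\cosh(\tau sH)\,dQ\le0$, so $H=0$ on the support of $Q$. Hence $Q$ is a Dirac measure. Being the maximum of its affine pieces, $\R$ has the form $\max_{\omega\in A}\{X(\omega)-a_\omega\}$, and $\lo(\R)=+\infty$.
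\end{proof}

\begin{example}[Value-at-Risk and Average Value-at-Risk]\label{ex-var}
Let $P$ be nonatomic and $\alpha\in(0,1)$. The functional $\VaR^P_\alpha(X)=\inf\{z:P(X\le z)\ge1-\alpha\}$ satisfies (A4) and is neither convex nor concave. Its index interval is $[-\infty,+\infty]$. The functional $\avr^P_\alpha(X)=\inf_z\{z+\alpha^{-1}\mathbb{E}^P[X-z]_+\}$ satisfies (A4) and is convex. It is not concave and does not preserve maxima, so its index interval is $[0,+\infty]$.
\end{example}

\begin{example}[Shortfall risk]\label{ex-short}
Let $P$ be nonatomic, and let $\ell$ be twice continuously differentiable with $\ell'>0$. Define $\R(X)$ as the solution $a$ of $\mathbb{E}^P[\ell(X-a)]=\ell(0)$. Then
\[
\lo(\R)=\inf_z\frac{\ell''(z)}{\ell'(z)},\qquad \up(\R)=\sup_z\frac{\ell''(z)}{\ell'(z)},
\]
the extreme values of the Arrow--Pratt coefficient. Indeed, $\ell''/\ell'\ge\tau$ everywhere if and only if $\ell\circ\psi_\tau$ is convex, and in that case \eqref{accept} holds. Otherwise there are $z,z'$ with $2\ell(m^{1/2}_\tau(z,z'))>\ell(z)+\ell(z')$. On three sets of probabilities $q,q,1-2q$ let $X=(z,z',z'')$ and $X'=(z',z,z'')$. For small $q$ we can choose $z''$ so that $\R(X)=\R(X')=0$, and then \eqref{accept} fails. The upper index is the mirror case.
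\end{example}

\subsection{Interchange of two functionals}

From now on $\R$ and $\Sc$ are risk functionals on $\Omega_1$ and $\Omega_2$, respectively. For $\sigma,\tau\in[-\infty,+\infty]$ and $d>0$ define
\begin{equation}\label{G}
G_{\sigma,\tau}(d):=\sup_{0<p<1}\big[m^p_\tau(0,d)-m^p_\sigma(0,d)\big]_+ .
\end{equation}
This equals $0$ if $\tau\le\sigma$. It equals $d$ if $\sigma<\tau$ and at least one of them is infinite.

For finite $\sigma\le\tau$ it is the logarithmic form of Specht's bound \cite{Specht} on the ratio of two power means:
\begin{equation}\label{specht}
0\le\Ent^Q_\tau(W)-\Ent^Q_\sigma(W)\le G_{\sigma,\tau}(d)\le\tfrac18(\tau-\sigma)d^2\qquad\text{if }0\le W\le d.
\end{equation}
To verify this, choose $p$ with $m^p_\sigma(0,d)=\Ent^Q_\sigma(W)$. Convexity of $\phi_\tau\circ\psi_\sigma$ gives $\Ent^Q_\sigma(W)\le\Ent^Q_\tau(W)\le m^p_\tau(0,d)$. For the last bound write $m^p_\tau(0,d)=\int_0^1\Lambda'(s\tau)\,ds$, where $\Lambda(\theta):=\log(1-p+pe^{\theta d})$ satisfies $\Lambda''\le d^2/4$.

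We begin with the easy direction. For norms and $\sigma=\tau$ it corresponds to the sufficiency part of \cite{Schep}.

\begin{proposition}\label{pr-upper}
Let $\R$ be $\sigma$-convex and $\Sc$ be $\tau$-concave, where $\sigma\le\tau$ are finite. Then
\[
\R\circ\Sc\,(Z)-\Sc\circ\R\,(Z)\le G_{\sigma,\tau}(d),\qquad Z\in\Z_d .
\]
\end{proposition}

\begin{proof}
By \eqref{shift} and approximation, we may assume that $0\le Z\le d$ and that the spaces are finite. By Lemma \ref{lem-dual}(i), choose $\Ent^{Q_1}_\sigma-a\le\R$ with equality at the function $\omega_1\mapsto\Sc(Z(\omega_1,\cdot))$. By its mirror, choose $\Ent^{Q_2}_\tau+b\ge\Sc$ with equality at $\omega_2\mapsto\R(Z(\cdot,\omega_2))$. Then
\begin{align*}
\R\circ\Sc\,(Z)+a-b&\le\Ent^{Q_1}_\sigma\circ\Ent^{Q_2}_\tau(Z)\le\Ent^{Q_1\times Q_2}_\tau(Z),\\
\Sc\circ\R\,(Z)+a-b&\ge\Ent^{Q_2}_\tau\circ\Ent^{Q_1}_\sigma(Z)\ge\Ent^{Q_1\times Q_2}_\sigma(Z).
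\end{align*}
Subtract and use \eqref{specht}.
\end{proof}

For smooth means, necessary conditions for inequalities of Minkowski type are traditionally obtained by second order expansion (e.g., \cite{Los}). Here the functionals need not be differentiable, and each of them appears on both sides of \eqref{main}. The following lemma gives a one-sided expansion along a curve. Because its direction $H$ vanishes nowhere, we will need to expand only the inner functional. The outer one is handled by monotonicity.

\begin{lemma}\label{lem-wit}
Let $\lo(\R)<\sigma<+\infty$. Then there are simple functions $X,H$, with $0<|H|\le1$ everywhere, and constants $c,s_0>0$ such that
\begin{equation}\label{wit}
\R_{[X]}\big(\psi_\sigma(sH)\big)\le-cs^2,\qquad|s|\le s_0 .
\end{equation}
Likewise, if $-\infty<\tau<\up(\Sc)$, there are such $Y,K,c,s_0$ with $\Sc_{[Y]}(\psi_\tau(sK))\ge cs^2$ for $|s|\le s_0$.
\end{lemma}

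\begin{proof}
Choose $\theta\in(\lo(\R),\sigma)$. By Lemma \ref{lem-index} there are $X_0,X_1$ for which the continuous function
\[
f(p):=\R\big(m^p_\theta(X_0,X_1)\big),\qquad p\in[0,1],
\]
satisfies $\max f>f(0)\vee f(1)$. This survives small uniform perturbations of $X_0$ and $X_1$. We may therefore assume that they are simple and differ at every point. Let $p^*\in(0,1)$ maximize $f$, and put
\[
X:=m^{p^*}_\theta(X_0,X_1),\qquad H:=\phi_\theta(X_1-X)-\phi_\theta(X_0-X).
\]
Then $H$ is simple and vanishes nowhere. By \eqref{move}, for small $|s|$,
\[
\R_{[X]}\big(\psi_\theta(sH)\big)=f(p^*+s)-f(p^*)\le0 .
\]
Rescale $H$ so that $|H|\le1$; the left side remains nonpositive for small $|s|$. Since $\psi_\theta(u)-\psi_\sigma(u)=\frac12(\sigma-\theta)u^2+O(|u|^3)$, for small $|s|$ we have
\[
\psi_\sigma(sH)\le\psi_\theta(sH)-cs^2,\qquad c:=\tfrac14(\sigma-\theta)\min H^2>0 .
\]
Now \eqref{wit} follows from (A1) and (A3). The second assertion is the mirror of the first, because $\psi_{-\tau}(u)=-\psi_\tau(-u)$.
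\end{proof}

\begin{theorem}\label{th-main}
For any risk functionals $\R$ and $\Sc$ the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\R\circ\Sc\,(Z)\le\Sc\circ\R\,(Z)$ for all $Z\in\Z$.
\item[\rm(ii)] $\sup_{Z\in\Z_d}\{\R\circ\Sc\,(Z)-\Sc\circ\R\,(Z)\}=o(d^2)$ as $d\downarrow0$.
\item[\rm(iii)] $\up(\Sc)\le\lo(\R)$. That is, for some $\tau\in[-\infty,+\infty]$ the functional $\R$ is $\tau$-convex and $\Sc$ is $\tau$-concave.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Suppose that (iii) fails, and choose $\sigma$ with $\lo(\R)<\sigma<\up(\Sc)$. Take $X,H,Y,K$ from Lemma \ref{lem-wit} with $\tau=\sigma$, and with common constants $c,s_0$. For small $\e>0$ define the step function
\[
W(\omega_1,\omega_2):=\psi_\sigma\big(\e H(\omega_1)K(\omega_2)\big).
\]
Apply the lemma with $s=\e K(\omega_2)$ and with $s=\e H(\omega_1)$. For all $\omega_1,\omega_2$ we get
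\[
\R_{[X]}\big(W(\cdot,\omega_2)\big)\le-c\e^2\min K^2,\qquad
\Sc_{[Y]}\big(W(\omega_1,\cdot)\big)\ge c\e^2\min H^2 .
\]
Constant bounds are preserved by any outer risk functional. Hence by \eqref{shift} the cost $Z:=X+Y+W$ satisfies
\[
\R\circ\Sc\,(Z)-\Sc\circ\R\,(Z)\ge c\e^2(\min H^2+\min K^2).
\]
For small $\e$ we have $|W|\le2\e$, so $Z\in\Z_{4\e}$ and (ii) fails. Thus (ii) implies (iii).

Suppose now that (iii) holds. If $\tau$ is finite, then (i) follows from Proposition \ref{pr-upper} with $\sigma=\tau$. Let $\tau=+\infty$, and let $Z$ be a step function. Put
\[
Y(\omega_2):=\R(Z(\cdot,\omega_2)),\qquad X(\omega_1):=\max_{\omega_2}\{Z(\omega_1,\omega_2)-Y(\omega_2)\}.
\]
The function $X$ is the maximum of finitely many functions of zero risk, so $\R(X)=0$. Since $Z\le X+Y$, it follows that $\R\circ\Sc\,(Z)\le\R(X)+\Sc(Y)=\Sc\circ\R\,(Z)$. The case $\tau=-\infty$ is the mirror of this one, with the roles of $\R$ and $\Sc$ exchanged.
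\end{proof}

By the theorem and \eqref{interval}, relation \eqref{main} is transitive among nondegenerate risk functionals. This is not evident from its definition, and the analogous relation for triangular norms is not transitive \cite{Sar}. Together with Lemma \ref{lem-three}, the theorem also gives the following.

\begin{cor}\label{cor-three}
Suppose that each of $\R$ and $\Sc$ satisfies one of the assumptions of Lemma \ref{lem-three}. Then \eqref{main} holds on $\Z$ if and only if at least one of the following holds:
{\rm (a)} $\R$ is convex and $\Sc$ is concave;
{\rm (b)} $\R$ preserves maxima;
{\rm (c)} $\Sc$ preserves minima.
In particular, for coherent $\R$ and $\Sc$ it holds if and only if $\Sc$ is linear or $\R$ preserves maxima.
\end{cor}

In the next statement, $\Ent^P_{+\infty}$ and $\Ent^P_{-\infty}$ denote the essential supremum and infimum.

\begin{cor}\label{cor-fub}
Nondegenerate risk functionals satisfy $\R\circ\Sc=\Sc\circ\R$ on $\Z$ if and only if their four indices coincide. If the common value $\tau$ is finite, then $\R=\Ent^{Q_1}_\tau$ and $\Sc=\Ent^{Q_2}_\tau$ for some charges $Q_1,Q_2$.

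If $\R$ and $\Sc$ are law invariant with respect to nonatomic $P_1$ and $P_2$, then they commute if and only if $\R=\Ent^{P_1}_\tau$ and $\Sc=\Ent^{P_2}_\tau$ for some $\tau\in[-\infty,+\infty]$.
\end{cor}

\begin{proof}
By Theorem \ref{th-main} and \eqref{interval}, commutation is equivalent to
$\up(\Sc)\le\lo(\R)\le\up(\R)\le\lo(\Sc)\le\up(\Sc)$.
For finite $\tau$ apply Lemma \ref{lem-dual}(ii).

Now let $\R$ be law invariant. If $\R=\Ent^Q_\tau$ with $\tau$ finite, then $Q(A)$ depends only on $P_1(A)$. Sets of probability $1/n$ then have charge $1/n$, and so $Q=P_1$. This also shows that $\R$ is nondegenerate.

Suppose that $\tau=+\infty$. Split $\Omega_1$ into sets $A_1,\dots,A_n$ of probability $1/n$. For $M>0$ we have $0=\max_i\R(-M\ind_{A_i^c})$. By law invariance, $\R(-M\ind_{A^c})=0$ whenever $P_1(A)=1/n$. If $P_1(X>z)>0$, then $X\ge z-M\ind_{A^c}$ for some such $A$, $n$ and $M$, so $\R(X)\ge z$. Thus $\R$ is at least the essential supremum. The opposite bound follows from law invariance and (A1). The case $\tau=-\infty$ is the mirror case.
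\end{proof}

If $\R\circ\R$ is law invariant under $P\times P$, then it is unchanged when the coordinates are swapped. For nested functionals, Corollary \ref{cor-fub} therefore derives the entropic conclusion of Kupper and Schachermayer \cite{KS} from this one symmetry.

\begin{remark}
Some restriction on the costs is needed in Theorem \ref{th-main}(i), because Fubini's theorem fails for charges. Suppose, however, that $\tau$ is finite, that $\R$ is a supremum and $\Sc$ an infimum of functionals $\Ent^Q_\tau+\mathrm{const}$, and that the measures $Q$ are countably additive. Then Fubini's theorem and the max-min inequality give \eqref{main} for every bounded measurable $Z$ for which both sides are defined.
\end{remark}

\subsection{Multistage setting}

Let $\R_t$ be a risk functional on $\Omega_t$, $t=1,\dots,T$. For a permutation $\pi$ put $\mathfrak{R}_\pi:=\R_{\pi(1)}\circ\cdots\circ\R_{\pi(T)}$, where each $\R_t$ acts on its own coordinate $\omega_t$.

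\begin{proposition}\label{pr-perm}
We have $\mathfrak{R}_\pi\le\mathfrak{R}_{\pi'}$ on $\Z$ if and only if $\up(\R_j)\le\lo(\R_i)$ whenever $i$ precedes $j$ in $\pi$ and follows $j$ in $\pi'$.
\end{proposition}

\begin{proof}
For necessity, apply Theorem \ref{th-main} to costs depending only on $(\omega_i,\omega_j)$. Conversely, $\pi'$ can be turned into $\pi$ by successive swaps of adjacent pairs of this kind. Apply Theorem \ref{th-main} with the earlier coordinates fixed, and then use monotonicity of the earlier functionals. This shows that no swap increases the value.
\end{proof}

The violation found in the proof of Theorem \ref{th-main} can be very small. We now show that repetition amplifies it up to the bound of Proposition \ref{pr-upper}. Denote by $\R^{(T)}$ the nested composition of $T$ copies of $\R$ on $\Omega_1^T$. The next lemma plays the role that Krivine's theorem \cite{Kri} plays in \cite{Schep}. It is one-sided, and its proof uses a stopped random walk.

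\begin{lemma}\label{lem-amp}
Let $\lo(\R)<\sigma<+\infty$, and let $X$ be as in Lemma \ref{lem-wit}. Let $d,\eta>0$ and $n=2^k$, $k\ge1$. Then for all large $T$ there is a step function $I:\Omega_1^T\to\{1,\dots,n\}$ such that
\begin{equation}\label{amp}
\R_{[X]}^{(T)}(z_I)\le\psi_\sigma\Big(\frac1n\sum_{i=1}^n\phi_\sigma(z_i)\Big)+\eta\qquad\text{for all }z\in[0,d]^n .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find one $T$, since $I$ can ignore additional stages. First let $n=2$. Take $H,c,s_0$ from Lemma \ref{lem-wit}, put $M:=e^{|\sigma|d}$, and choose $\e\in(0,1/2)$ with $\e dM\le s_0\wedge\eta$. Put $\gamma:=c(\e\eta/M)^2$ and take $T\ge d/\gamma$. Define $p_0:=1/2$, $N_0:=0$ and
\[
(p_t,N_t):=\begin{cases}
\big(p_{t-1}+\e H(\omega_t),\ N_{t-1}+1\big)&\text{if }p_{t-1}\in[\e,1-\e],\\
(p_{t-1},\ N_{t-1})&\text{otherwise.}
\end{cases}
\]
These are step functions, and $p_t\in[0,1]$. Let $I:=1$ if $p_T\le1/2$, and $I:=2$ otherwise. The construction does not depend on $z$.

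If $|z_1-z_2|\le\eta$, then \eqref{amp} holds because its left side is at most $z_1\vee z_2$. Otherwise put $f(p):=m^p_\sigma(z_1,z_2)\in[0,d]$. By \eqref{move},
\[
f(p+s)=f(p)+\psi_\sigma\big(sf'(p)\big),\qquad f'(p)=\phi_\sigma(z_2-f(p))-\phi_\sigma(z_1-f(p)).
\]
Since $M^{-1}\le\phi_\sigma'\le M$ on $[-d,d]$, we have $\eta/M\le|f'|\le dM$. For $p\in[\e,1-\e]$, inequality \eqref{wit} with $s=\e f'(p)$ thus gives
\[
\R_{[X]}\big(f(p+\e H)\big)\le f(p)-\gamma .
\]
Consequently, in both cases of the recursion, $\R_{[X]}$ applied in $\omega_t$ to $f(p_t)+\gamma N_t$ is at most $f(p_{t-1})+\gamma N_{t-1}$. By backward induction,
\begin{equation}\label{super}
\R_{[X]}^{(T)}\big(f(p_T)+\gamma N_T\big)\le f(1/2).
\end{equation}

We claim that $z_I\le f(p_T)+\gamma N_T+\eta$ on every path. If $N_T=T$, this holds because $\gamma T\ge d$. If $N_T<T$, the walk has stopped. Then either $p_T<\e$ and $z_I=f(0)$, or $p_T>1-\e$ and $z_I=f(1)$. In both cases $|z_I-f(p_T)|\le\e dM\le\eta$. The claim and \eqref{super} prove \eqref{amp} for $n=2$.

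For $n=2^k$, use this construction with $\eta/k$ on each of $k$ consecutive blocks of stages. Let $I$ encode the $k$ binary outcomes. Evaluate the blocks from the last to the first. Each evaluation is bounded by the mean $m^{1/2}_\sigma$ of two numbers in $[0,d]$, plus $\eta/k$. The $k$-fold iterate of this mean is the mean in \eqref{amp}.
\end{proof}

\begin{theorem}\label{th-gap}
Let $\R$ and $\Sc$ be any risk functionals, let $d>0$, and let $G$ be given by \eqref{G}.

{\rm (i)} On $\Omega_1^T\times\Omega_2^T$, viewed as a product of $2T$ spaces, as $T\to\infty$,
\[
\sup_{Z\in\Z_d}\big\{\R^{(T)}\circ\Sc^{(T)}(Z)-\Sc^{(T)}\circ\R^{(T)}(Z)\big\}\ \uparrow\ G_{\lo(\R),\up(\Sc)}(d).
\]

{\rm (ii)} If $\R_1=\cdots=\R_T=\R$, then as $T\to\infty$,
\[
\max_{\pi,\pi'}\ \sup_{Z\in\Z_d}\big|\mathfrak{R}_\pi(Z)-\mathfrak{R}_{\pi'}(Z)\big|\ \uparrow\ G_{\lo(\R),\up(\R)}(d).
\]
\end{theorem}

\begin{proof}
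Both sequences are nonnegative. They are nondecreasing because a cost may ignore some stages.

(i) If $\up(\Sc)\le\lo(\R)$, then both sides vanish by Proposition \ref{pr-perm}. So let $\lo(\R)<\up(\Sc)$. By \eqref{shift}, the gap at a cost \eqref{Zd} equals the gap at $W$ for the shifted functionals. It is therefore at most $d$, which is the required upper bound if one of the two indices is infinite. If both are finite, reduce to finite spaces. The composition of the shifts of $\R$ is $\lo(\R)$-convex, and that of the shifts of $\Sc$ is $\up(\Sc)$-concave. Proposition \ref{pr-upper}, applied to these two compositions, gives the upper bound.

For the lower bound fix $\lo(\R)<\sigma<\tau<\up(\Sc)$, $\eta>0$, and $p=l/n\in(0,1)$ with $n=2^k$. For large $T$ take $X,I$ from Lemma \ref{lem-amp}. Its mirror gives $Y$ and a step function $J:\Omega_2^T\to\{1,\dots,n\}$ with
\[
\Sc_{[Y]}^{(T)}(z_J)\ge\psi_\tau\Big(\frac1n\sum_{j=1}^n\phi_\tau(z_j)\Big)-\eta,\qquad z\in[0,d]^n .
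\]
Let $W:=d$ if $I+J$ is congruent modulo $n$ to one of $1,\dots,l$, and $W:=0$ otherwise. For each value of $J$, exactly $l$ values of $I$ give $W=d$, and vice versa. Hence, whatever the remaining coordinates are,
\[
\R_{[X]}^{(T)}(W)\le m^p_\sigma(0,d)+\eta,\qquad
\Sc_{[Y]}^{(T)}(W)\ge m^p_\tau(0,d)-\eta .
\]
Obtain $Z\in\Z_d$ by adding to $W$ a copy of $X$ for each $\R$-stage and a copy of $Y$ for each $\Sc$-stage. By \eqref{shift}, the gap at $Z$ is at least $m^p_\tau(0,d)-m^p_\sigma(0,d)-2\eta$. Let $\eta\downarrow0$, $\sigma\downarrow\lo(\R)$ and $\tau\uparrow\up(\Sc)$. Then take the supremum over dyadic $p$.

(ii) The lower bound follows from (i) with $\Sc=\R$. Put $\sigma:=\lo(\R)$ and $\tau:=\up(\R)$. As in (i), the upper bound needs proof only for finite $\sigma<\tau$. Consider a cost \eqref{Zd} in which $W$ is a step function. By Lemma \ref{lem-dual}(ii) there are charges $Q_t$ with $\Ent^{Q_t}_\sigma\le\R_{[X_t]}\le\Ent^{Q_t}_\tau$. Let $Q$ be their product on the cells of $W$. For every order $\pi$,
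\[
\Ent^Q_\sigma(W)\le\mathfrak{R}_\pi(Z)-\sum_{t=1}^T\R(X_t)\le\Ent^Q_\tau(W),
\]
and \eqref{specht} completes the proof.
\end{proof}

Thus over long horizons every pair of risk functionals is exactly as sensitive to the order as the pair of entropic risk measures with parameters $\lo(\R)$ and $\up(\Sc)$. For the shortfall risk of Example \ref{ex-short} with $\sigma\le\ell''/\ell'\le\tau$, no reordering of any number of stages changes the value on $\Z_d$ by more than $(\tau-\sigma)d^2/8$. For the two functionals of Example \ref{ex-var}, the trivial bound $d$ cannot be improved.

\section{Risk averse Stochastic Optimal Control}

Consider the rectangular SOC problem with state equation $x_{t+1}=\Phi_t(x_t,u_t,\xi_t)$ and controls $u_t\in\mathcal{U}_t$. Suppose that the noise $\xi_t\in\Omega_1\times\Omega_2$ has two independent components, say a price and a demand, assessed by $\R$ and $\Sc$. Either functional may be a robust counterpart. The dynamic equations of \cite[Section 3]{SL} take the form $V_{T+1}=c_{T+1}$ and
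\begin{equation}\label{dyn}
V_t(x)=\inf_{u\in\mathcal{U}_t}\R\circ\Sc\,\big[c_t(x,u,\xi_t)+V_{t+1}(\Phi_t(x,u,\xi_t))\big],\qquad t=T,\dots,1 .
\end{equation}
In the stationary problem with discount factor $\beta\in(0,1)$, the value function is the unique bounded solution of
\begin{equation}\label{bell}
V(x)=\inf_{u\in\mathcal{U}}\R\circ\Sc\,\big[c(x,u,\xi)+\beta V(\Phi(x,u,\xi))\big].
\end{equation}
Denote by $V_t'$ and $V'$ the value functions obtained with $\Sc\circ\R$ in place of $\R\circ\Sc$.

We consider problems with bounded costs whose data depend on the noise only through the cells of a finite product partition. The latter condition is automatic for finite noise spaces, and it removes all questions of measurability.

\begin{theorem}\label{th-soc}
{\rm (i)} The inequality $V_1\le V_1'$ holds for all such finite horizon problems if and only if $\up(\Sc)\le\lo(\R)$. For each $\beta$, the same is true of the inequality $V\le V'$.

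{\rm (ii)} Suppose that $\R$ and $\Sc$ satisfy {\rm (A4)} and that $\up(\Sc)>\lo(\R)$. Then there are $\kappa\in(0,1)$ and a problem with scalar state, zero running costs and a smooth terminal cost with values in $[0,1]$, such that for every horizon $T$,
\[
V_1(0)\ge1-\kappa^T\qquad\text{and}\qquad V_1'(0)\le\kappa^T .
\]
\end{theorem}

\begin{proof}
(i) If $\up(\Sc)\le\lo(\R)$, then by Theorem \ref{th-main} the two Bellman operators are ordered. They are monotone, so their iterates and the limits of their iterates are ordered too. Otherwise some step function $Z$ violates \eqref{main}. Take one state, one control, running cost $Z(\xi)$ and zero terminal cost. With $\Delta:=\R\circ\Sc\,(Z)-\Sc\circ\R\,(Z)>0$, we get $V_1-V_1'=T\Delta$ and $V-V'=\Delta/(1-\beta)$.

(ii) Add a constant to this $Z$ and rescale it, so that $|Z|\le1$ and
\[
\R\circ\Sc\,(Z)=\gamma,\qquad\Sc\circ\R\,(Z)=-\gamma
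\]
for some $\gamma\in(0,1]$. Put $\lambda:=\gamma/2$ and $\kappa:=1-\gamma^2/4$. We follow the usual proof of Chernoff's bound. Since $e^v\le1+v+v^2$ for $|v|\le1$, axioms (A1), (A3) and (A4) give
\[
\Sc\circ\R\,(e^{\lambda Z})\le1-\lambda\gamma+\lambda^2=\kappa,\qquad
\R\circ\Sc\,(-e^{-\lambda Z})\ge-\kappa .
\]
Let $x_{t+1}=x_t+Z(\xi_t)$ and $c_{T+1}(x):=e^{\lambda x}/(1+e^{\lambda x})$. Then $1-e^{-\lambda x}\le c_{T+1}(x)\le e^{\lambda x}$. By (A4) and backward induction in \eqref{dyn},
\[
V_t(x)\ge1-\kappa^{T+1-t}e^{-\lambda x},\qquad V_t'(x)\le\kappa^{T+1-t}e^{\lambda x}.
\]
Take $t=1$ and $x=0$.
\end{proof}

By Example \ref{ex-var}, part (ii) applies whenever each of $\R$ and $\Sc$ is a Value-at-Risk or an Average Value-at-Risk on a nonatomic space. This includes the case where they are the same functional. The two formulations have the same dynamics, the same costs and the same probability law, and the controller has the same information in both. Yet if a sure cost in $(\kappa^T,1-\kappa^T)$ is offered as an alternative at the start, one formulation accepts it and the other rejects it.

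\subsection{Randomized policies}

Let $\omega_1$ now be the whole noise of a stage. Let $\omega_2$ be an independent uniform variable used to draw the control, assessed by a law invariant $\Sc$. The functional $\mathbb{E}^Q[\R^P(\cdot)]$ of \cite[Section 3.2]{SL} is $\Sc\circ\R$ with $\Sc=\mathbb{E}$. The opposite order $\R\circ\mathbb{E}$ averages the cost over the control first, as is done for relaxed controls. By Jensen's inequality it gives a lower bound when $\R$ is convex.

One may ask whether another assessment $\Sc$ of the draw makes the two orders comparable. For $\R=\avr^P_\alpha$ with nonatomic $P$, Theorem \ref{th-main} shows that the lower bound survives exactly when $\Sc$ is concave. It is therefore lost for every convex $\Sc$ other than the expectation. For $\R=\VaR^P_\alpha$, comparability in either direction requires $\up(\Sc)=-\infty$ or $\lo(\Sc)=+\infty$. By the proof of Corollary \ref{cor-fub}, $\Sc$ must then be the essential infimum or the essential supremum.

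\section{Risk averse Markov Decision Processes}

Since Theorem \ref{th-main} needs neither convexity nor law invariance, the optimization over actions can be made part of the functionals. Consider $n$ subsystems. Each is a finite horizon robust risk averse MDP as in \cite[Section 4]{SL}, with finite state spaces, bounded costs, a fixed initial state and dynamic equations
\begin{equation}\label{mdp}
V_t(s)=\inf_{a\in\mathcal{A}_t}\ \sup_{P\in\mathfrak{M}_t(s,a)}\R^P\big[c_t(s,a,\cdot)+V_{t+1}(\cdot)\big].
\end{equation}
Let $\Omega_k$ be the set of terminal states of subsystem $k$. Let $\T_k(g)$ be its optimal value when the terminal cost is $g:\Omega_k\to\mathbb{R}$. By \eqref{mdp}, $\T_k-\T_k(0)$ is a risk functional. We denote its indices by $\lo(\T_k)$ and $\up(\T_k)$.

The subsystems are run one at a time, each to completion, and the controller observes the results. They interact only through a joint terminal cost $g(\omega_1,\dots,\omega_n)$. For a fixed order $\pi$ this is again an MDP, and its dynamic equations give the optimal value
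\[
\T_{\pi(1)}\circ\cdots\circ\T_{\pi(n)}(g).
\]
We also allow \emph{adaptive} orders, in which the next subsystem is chosen after the earlier results are seen. The optimal value is then $U_{\{1,\dots,n\}}$, where $U_\emptyset:=g$ and $U_D:=\min_{k\in D}\T_k(U_{D\setminus\{k\}})$. Here $D$ is the set of subsystems still to be run, and $U_D$ is a function of the terminal states of the others.

\begin{theorem}\label{th-mdp}
The order $1,\dots,n$ is optimal among fixed orders for every terminal cost $g$ if and only if
\begin{equation}\label{rule}
\lo(\T_k)\ge\up(\T_l)\qquad\text{for all }k<l .
\end{equation}
In that case it is also optimal among adaptive orders.
\end{theorem}

\begin{proof}
The constants $\T_k(0)$ contribute the same amount in every order, so the first assertion follows from Proposition \ref{pr-perm}. Assume \eqref{rule}. We show by induction on $|D|$ that $U_D$ is the composition of the $\T_k$, $k\in D$, in increasing order, applied to $g$. By the induction hypothesis, each term $\T_k(U_{D\setminus\{k\}})$ is the value of a fixed order of $D$. The term with $k=\min D$ corresponds to the increasing order, and by Proposition \ref{pr-perm} it is the smallest.
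\end{proof}

\begin{example}
An uncontrolled subsystem assessed by a nondegenerate $\Ent^P_\theta$ has both indices equal to $\theta$. Suppose instead that the controller may replace $P$ by any $Q\ll P$, paying $\lambda>0$ times the Kullback--Leibler divergence, as in \cite{Tod}. Then
\[
\T(g)=\min_{Q\ll P}\big\{\mathbb{E}^Q[g]+\lambda\,\mathrm{KL}(Q\|P)\big\}=\Ent^P_{-1/\lambda}(g),
\]
so both indices equal $-1/\lambda$. For subsystems of these two kinds with $\theta\ge0$, rule \eqref{rule} puts the uncontrolled ones first, in decreasing order of risk aversion. The controlled ones follow, in decreasing order of the price $\lambda$ of control.
\end{example}

\begin{remark}
Suppose that the action sets and the ambiguity sets in \eqref{mdp} are finite, and that each $\R^P$ is an expectation, a Value-at-Risk or an Average Value-at-Risk. Then every $\T_k$ is piecewise affine. By Corollary \ref{cor-three} and the proof of Lemma \ref{lem-three}, running subsystem $1$ before subsystem $2$ is optimal for all $g$ in exactly three situations:
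\begin{itemize}
\item[(a)] $\T_1$ is convex and $\T_2$ is concave;
\item[(b)] $\T_1(g)=\max_{\omega\in A}\{g(\omega)-a_\omega\}$, so that subsystem $1$ amounts to a choice by an adversary;
\item[(c)] $\T_2(g)=\min_{\omega\in B}\{g(\omega)+b_\omega\}$, so that subsystem $2$ amounts to a deterministic choice by the controller.
\end{itemize}
In every other case the opposite order is strictly better for some terminal cost. By Theorem \ref{th-main}(ii), this cost can be taken arbitrarily close to a sum of separate costs for the two subsystems.
\end{remark}

\end{document}
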